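\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Prob}{Problem}
\newtheorem{Rem}{Remark}
\newtheorem{Asump}{Assumption}
\newcommand{\om}{\boldsymbol\omega}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\IC}{\mathsf{IC}}
\newcommand{\hub}{\operatorname{hub}}

\begin{document}

\title{The Communication Complexity of Feature-based Federated Learning with Nonconvex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In feature-based (vertical) federated learning (FL), the clients hold different features of the same samples, so no client can evaluate a constraint alone. Cui, Li, and Ye solved such problems with nonconvex constraints by stochastic successive convex approximation (SSCA), but the communication they require has remained unknown. This paper bounds the number of bits needed to find an $\eps$-Karush-Kuhn-Tucker (KKT) point with $M$ constraints and local embeddings of dimension $H$. First, we give a branching SSCA algorithm that sends $\widetilde O(MH\eps^{-5+8/(M+8)})$ bits. For every fixed $M$, this is polynomially below the $\eps^{-5}$ rate of existing variance-reduced methods. Next, we prove that every randomized protocol, with any number of rounds and unlimited local computation, must send $\widetilde\Omega(MH\eps^{-5+8/(M+1)})$ bits. Hence the optimal exponent is $5-8/M+O(M^{-2})$, it increases strictly whenever eight constraints are added, and the complexity is $\widetilde\Theta(MH\eps^{-5})$ once $M\ge\log(1/\eps)$. Finally, we show that the hard instances cost only $\widetilde O(M\eps^{-2})$ bits when split by samples. The lower bound rests on a change-of-measure inequality for interactive protocols, which we prove by optimal transport.
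\end{abstract}

\begin{IEEEkeywords}
Federated learning, nonconvex constraints, communication complexity, stochastic successive convex approximation.
\end{IEEEkeywords}

\section{Introduction}
Federated learning (FL) trains a model on data that stay with their owners. In sample-based FL, a client can summarize its entire dataset by one gradient. In feature-based FL, the loss of a single sample already depends on several clients. They therefore exchange embeddings sample by sample, and the traffic grows with the statistical accuracy they need.

Cui, Li, and Ye~\cite{CLY} formulated feature-based FL with nonconvex, data-dependent constraints and gave an algorithm based on stochastic successive convex approximation (SSCA). Their guarantee is asymptotic, and they proposed reducing communication through more local work as a direction for research. For unconstrained problems, local updates~\cite{FedBCD} and compressed embeddings~\cite{CVFL,EFVFL} have been analyzed. For centralized problems, variance-reduced prox-linear and exact penalty methods reach accuracy $\eps$ with $O(\eps^{-5})$ sampled function values~\cite{TPN,ZX,LX}. Running these methods on feature-partitioned data costs $\widetilde O(MH\eps^{-5})$ bits.

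Known lower bounds do not determine whether this is necessary. Oracle bounds~\cite{CDHS,ACDFSW} do not apply to clients that see their whole datasets and may send arbitrary functions of them. The bounds in~\cite{CLZ} concern convex problems and restricted algorithm classes. Interactive protocols are understood for single estimation tasks, such as Gap-Hamming distance~\cite{CR} and correlation~\cite{HLPS}, and private vertical linear regression is studied in~\cite{ACC}. Optimization involves a long adaptive sequence of such tasks, which a protocol might combine or skip.

This leaves three questions: 1) how many bits constrained feature-based FL requires when local computation is free, 2) how the answer depends on the number of constraints, and 3) how much the clients must reveal to each other. Our contributions are as follows.
\begin{itemize}
\item We propose an SSCA algorithm that guesses the low-order digits of the constraint values and measures them only once, at the end. Its exponent is $5-8/(M+8)$.
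\item We prove a lower bound with exponent $5-8/(M+1)$ for all protocols. It holds with polylogarithmically many model parameters, and even if the output only has to lie within constant distance of an $\eps$-KKT point. The same bound applies to the information revealed.
\item We deduce an infinite hierarchy of rates indexed by $M$, and polynomial separations from unconstrained and from sample-based FL.
\end{itemize}

Several ingredients come from earlier work. The algorithm uses the recursive estimator of~\cite{SPIDER} and prox-linear steps as in~\cite{TPN,ZX}. The hard instance uses chains as in~\cite{CDHS,ACDFSW} and a hidden valley as in continuous local search~\cite{HY,BR}. Comparing two instances through a hybrid is the classical adversary method, whose Boolean version is lifted to communication in~\cite{ABK}. Theorem~\ref{thm:com} is closest to the inequalities for a single correlation parameter in~\cite{CR,HLPS}, and its first step is taken from~\cite{HLPS}. Transporting Gaussians inside an information inequality also appears in~\cite{Rioul}. We are not aware of an earlier result showing that the optimal exponent depends on $M$. Table~\ref{tab} collects the main symbols.

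\begin{table}[h]\centering
\begin{tabular}{|c|l|}\hline
Symbol & Meaning\\\hline
$I$, $N$, $M$ & numbers of clients, samples, and constraints\\
$H$ & dimension of one local embedding\\
$\om_i$, $\mathbf x_{n,i}$ & parameters of client $i$, and its features of sample $n$\\
$F_0$; $F_1,\dots,F_M$ & objective; constraint functions\\
$\mathsf C(\eps,M,H)$ & optimal number of bits\\\hline
\end{tabular}
\caption{Main symbols.}\label{tab}
\end{table}

\section{System Setting}
Client $i\in\{1,\dots,I\}$ holds $\mathbf x_{n,i}$, $n=1,\dots,N$, and the block $\om_i$ of $\om$. Following~\cite{CLY}, let\footnote{A block of parameters entering $g_m$ directly can be appended to the embedding of client 1.}
\begin{equation}
F_m(\om)\triangleq\frac1N\sum_{n=1}^N f_m(\om;\mathbf x_n),\qquad
f_m(\om;\mathbf x_n)\triangleq g_m\big(\mathbf h_{m,1}(\om_1,\mathbf x_{n,1}),\dots,\mathbf h_{m,I}(\om_I,\mathbf x_{n,I})\big)\label{eq:model}
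\end{equation}
for $m=0,\dots,M$. The maps $g_m$ and $\mathbf h_{m,i}$ are public, and $\mathbf h_{m,i}$ takes values in $\mathbb R^H$.

\begin{Prob}[Constrained Feature-based Optimization]\label{prob}
Minimize $F_0(\om)$ subject to $F_m(\om)\le0$, $m=1,\dots,M$.
\end{Prob}

We call $\om$ an \emph{$\eps$-KKT point} if there are $\lambda_1,\dots,\lambda_M\ge0$ with
\begin{equation}
\Big\|\nabla F_0(\om)+\sum_{m\ge1}\lambda_m\nabla F_m(\om)\Big\|\le\eps,\qquad
\max_{m\ge1}F_m(\om)\le\eps^2,\qquad
\sum_{m\ge1}\lambda_m|F_m(\om)|\le\eps^2.\label{eq:kkt}
\end{equation}

\begin{Rem}[Choice of Tolerances]
The scaling in \eqref{eq:kkt} is the one that SSCA certifies; see also~\cite{BDL}. Suppose the quadratic subproblem of~\cite{CLY}, formed with exact averages at $\om$, has a solution $\bar\om$ with zero slack and multipliers of bounded sum. If $\|\bar\om-\om\|\le\eps$, Taylor's theorem shows that $\bar\om$ is an $O(\eps)$-KKT point. Our lower bound does not cover the looser notion with $\eps$ in all three conditions.
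\end{Rem}

\begin{Asump}[Losses]\label{as:loss}
1) Each $f_m(\cdot;\mathbf x_n)$ and its gradient are $1$-Lipschitz.
2) $|f_m(\om;\mathbf x_n)-F_m(\om)|\le1$ for $m\ge1$.
3) Each $\mathbf h_{m,i}(\cdot,\mathbf x_{n,i})$ is differentiable. These maps and $\nabla g_m$ are $(H/\eps)$-Lipschitz, and they and $g_m$ have norm at most $H/\eps$ at the origin.
\end{Asump}

\begin{Asump}[Regularity and Initial Gap]\label{as:cq}
1) For every $\om$ and every probability vector $\mu$ supported on $\{m\ge1:F_m(\om)>0\}$, we have $\|\sum_m\mu_m\nabla F_m(\om)\|\ge1/4$.
2) The penalty function $\Psi\triangleq F_0+8\max\{0,F_1,\dots,F_M\}$ satisfies $\Psi(\mathbf 0)-\inf\Psi\le1$.
\end{Asump}

Assumption~\ref{as:loss}.3 serves only to make embeddings representable with logarithmically many bits.

In a \emph{protocol}, the clients and a server write bits on a common board. The board and the public coins determine who writes next and when to stop. Each bit is an arbitrary function of the board, the public coins, and the writer's data and private coins. At the end, client $i$ outputs $\om_i$. This model includes local updates, compression, and error feedback. Let $\mathsf C(\eps,M,H)$ be the least worst-case number of bits that suffices, for all $N$, all dimensions, and all public maps, to output an $\eps$-KKT point with probability at least $2/3$ on every dataset satisfying both assumptions.

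Throughout, $I\ge2$ is fixed, $\eps$ is below an absolute constant, and
\[
4\le M\le\eps^{-3},\qquad 3\le H\le\eps^{-3}.
\]
A tilde hides a fixed power of $\log(1/\eps)$. Hidden constants do not depend on $M$ or $H$.

\section{Feature-based Federated Learning via Branching SSCA}
\subsection{Algorithm Description}
The dominant cost in existing methods is keeping the constraint values accurate to order $\eps^2$. We keep them accurate only to order $r\eps^2$ and try all $r^M$ corrections. A correction that permits a long descent gives real progress, even if it is wrong. A correction under which the descent stops gives a candidate solution and need not be tried again. Once every correction has a candidate, one accurate measurement selects the output.

Define $G_0\triangleq F_0/9$, $G_m\triangleq(F_0+8F_m)/9$ for $m\ge1$, and $V_m\triangleq G_m-G_0$. Then $\max_mG_m=\Psi/9$. We write $G_m(\cdot;n)$ and $V_m(\cdot;n)$ for the versions with a single sample. Set
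\[
\eta=\frac{\eps}{36},\quad \delta=\eta^2,\quad r=\big\lfloor\eta^{-4/(M+8)}\big\rfloor,\quad q=6r,\quad P=\Big\lceil\frac1{r^3\eta}\Big\rceil,\quad
\mathcal S=\frac\delta2\{1-r,3-r,\dots,r-1\}^M .
\]
Since $M\ge4$, we have $r^3\eta\le1$. With $B=C\log(1/\eps)$ and $C$ a large constant, the batch sizes, rounded up, are
\[
B_0=B/(r\delta)^2,\qquad B_1=BPq^2/\delta,\qquad B_2=Bq^3,\qquad B_3=B/\delta^2 .
\]
Each batch is drawn afresh, uniformly with replacement, using public coins. The entry with index $0$ of any guess or any estimate of $V$ is zero.

A \emph{trial} starts from a point $\om$ with estimates $\tilde V_m$ of $V_m(\om)$ and $\tilde{\mathbf p}_m$ of $\nabla G_m(\om)$. It works on copies of these quantities and repeatedly solves the following problem.

\begin{Prob}[Convex Approximate Problem]\label{prob:cvx}
\[
\mathbf d^\star\triangleq\arg\min_{\mathbf d}\ \bar G(\mathbf d),\qquad \bar G(\mathbf d)\triangleq\max_{0\le m\le M}\big(\tilde V_m+\tilde{\mathbf p}_m^T\mathbf d\big)+\|\mathbf d\|^2 .
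\]
\end{Prob}

If $\|\mathbf d^\star\|<\eta$, the trial returns the \emph{candidate} $\om+\mathbf d^\star$. Otherwise it sets $\mathbf d=\eta\mathbf d^\star/\|\mathbf d^\star\|$ and, averaging over $B_2$ samples, performs
\begin{align}
\tilde V_m&\leftarrow\tilde V_m+(\tilde{\mathbf p}_m-\tilde{\mathbf p}_0)^T\mathbf d+\operatorname{avg}_n\big[V_m(\om+\mathbf d;n)-V_m(\om;n)-\nabla V_m(\om;n)^T\mathbf d\big],\label{eq:tv}\\
\tilde{\mathbf p}_m&\leftarrow\tilde{\mathbf p}_m+\operatorname{avg}_n\big[\nabla G_m(\om+\mathbf d;n)-\nabla G_m(\om;n)\big],\qquad \om\leftarrow\om+\mathbf d.\nonumber
\end{align}
A trial that completes $q$ such steps \emph{succeeds} and returns its endpoint. Trials are cheap because \eqref{eq:tv} samples only a second-order remainder. Algorithm~\ref{alg} organizes them into blocks.

\begin{algorithm}[t]
\caption{Branching SSCA for Problem~\ref{prob}}\label{alg}
\begin{algorithmic}[1]
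\STATE Set $\om=\mathbf 0$. Abort if the total number of moves ever exceeds $1/(r\delta)$.
\FOR{blocks $b=0,1,\dots$}
\STATE If $r^2$ divides $b$, reset $\hat V_m,\hat{\mathbf p}_m$ to the averages of $V_m(\om;n),\nabla G_m(\om;n)$ over $B_0$ samples.
\STATE Store $(\om^\circ,\hat V^\circ)=(\om,\hat V)$ and declare every guess in $\mathcal S$ open.
\WHILE{fewer than $P$ moves have been made in this block}
\STATE Choose an open guess $\mathbf s$ and run a trial from $(\om,\hat V+\mathbf s,\hat{\mathbf p})$.
\STATE If it returns a candidate, store that candidate and close $\mathbf s$.
\STATE If it succeeds, \emph{move} $\om$ to its endpoint. Add to $\hat V_m,\hat{\mathbf p}_m$ the resulting changes of $V_m(\cdot;n),\nabla G_m(\cdot;n)$, averaged over $B_1$ samples.
\STATE If no guess is open, average $V(\om^\circ;n)$ over $B_3$ samples to obtain $\check V$. \textbf{Output} the candidate of the guess nearest to $\check V-\hat V^\circ$ and stop.
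\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Communication Analysis}
To evaluate one sample, the clients send their embeddings and the server returns the blocks of $\nabla g_m$. Each client then obtains its own block of $\nabla f_m$ by the chain rule. Parameters and gradient estimates stay with the clients, since Problem~\ref{prob:cvx} can be solved from $\tilde V$ and the Gram matrix of the $\tilde{\mathbf p}_m$.

\begin{Thm}[Cost of Algorithm~\ref{alg}]\label{thm:up}
Under Assumptions~\ref{as:loss} and~\ref{as:cq}, Algorithm~\ref{alg} outputs an $\eps$-KKT point with probability at least $2/3$. It draws $\widetilde O(\eps^{-5+8/(M+8)})$ samples and sends $\widetilde O(MH\eps^{-5+8/(M+8)})$ bits.
\end{Thm}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

\section{A Lower Bound for Arbitrary Protocols}
\subsection{A Change-of-Measure Inequality}
For a finite vector $\rho$ with entries in $[0,1/4]$, let $(X_j,Y_j)$ be independent pairs of standard Gaussians with correlations $\rho_j$. One party receives $A=(\operatorname{sgn}X_j)_j$ and the other receives $B=(\operatorname{sgn}Y_j)_j$. Fix a protocol with public coins $W$ and a transcript $\Pi$ of bounded length. Let $\mathsf P_\rho$ be the law of $(W,\Pi)$, and define the information cost, in nats, by
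\[
\IC(\rho)\triangleq\mathsf I(\Pi;A\mid B,W)+\mathsf I(\Pi;B\mid A,W).
\]
It is at most twice the number of bits written.

\begin{Thm}[Change of Measure]\label{thm:com}
For every fixed $\rho$ and every random $\rho'$ with entries in $[0,1/4]$,
\[
\E_{\rho'}\KL(\mathsf P_\rho\|\mathsf P_{\rho'})\le4\,\IC(\rho)\,\max_j\E(\rho'_j-\rho_j)^2 .
\]
\end{Thm}
\begin{IEEEproof}See Appendix B.\end{IEEEproof}

The maximum is outside the expectation. The theorem therefore handles, in one comparison, small changes at known coordinates and large changes at unpredictable ones.

\subsection{Instance Description}\label{sec:inst}
The instance has about $1/\eps$ epochs, each protected by a password. The constraints pin an auxiliary variable, the \emph{dial}, to a secret setting. At that setting a very narrow well reveals the password, and a cascade of wider wells carries it to unit scale. A protocol must either measure the constraints precisely or search for the narrow well. With more constraints the dial has more dimensions, and searching becomes more expensive.

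\emph{Parameters.} Let $k=\lceil8\log_2(1/\eps)\rceil$. Let $K$ and then $L$ be sufficiently large fixed powers of $k$. Put
\[
R=\Big\lfloor\frac1{\eps L^2}\Big\rfloor,\qquad \kappa=\min\{M-1,k\},\qquad \Gamma=\Big\lfloor\frac M{\kappa+1}\Big\rfloor,\qquad r=\big\lceil(\Gamma R^4)^{1/(\kappa+2)}\big\rceil .
\]
This value of $r$ is used here and in Appendix C. Considering the cases $\kappa=M-1$ and $\kappa=k$ separately gives
\begin{equation}
r\le2R^{4/(M+1)},\qquad \Gamma\ge\frac M{2(k+1)},\qquad r^{-\kappa}\le\frac{r^2}{\Gamma R^4},\qquad 2^{-k}\le\frac1{\Gamma R^5}.\label{eq:par}
\end{equation}
Let $J$ be the least integer with $R^{2^{1-J}}\le2$. Define scales $\ell_0=1$ and $\ell_i=R^{2^{i-J}}$ for $1\le i\le J$. Then $\ell_i\le2\ell_{i-1}^2$, $\ell_J=R$, $\sum_i\ell_i\le2R$, and $J=O(\log k)$.

\emph{Cutoffs.} Let $\sigma(a)=3a^2-2a^3$ on $[0,1]$, extended by $0$ and $1$. Let $\chi(a)=1-\sigma(8a-1)$. Thus $\chi=1$ for $a\le1/8$, $\chi=0$ for $a\ge1/4$, and $|\chi'|\ge8\chi(1-\chi)$. Let $\hub$ be the Huber function: $\hub(0)=0$, and $\hub'$ is the identity clipped to $[-1,1]$. Fix a smooth nondecreasing $\zeta:\mathbb R\to[-3,3]$ with bounded derivatives that is the identity on $[-2,2]$. It acts on vectors coordinatewise.

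\emph{Secret and state.} For each epoch $s=1,\dots,R$, the secret contains a password $\mathbf z^s\in\{\pm1\}^k$, a setting $\mathbf c^s\in\{2,4,\dots,2r\}^\kappa$, and a group $\gamma^s\in\{1,\dots,\Gamma\}$. The state $\bxi\in\mathbb R^D$ consists of a clock $t\in\mathbb R$, a dial $\mathbf v\in\mathbb R^\kappa$, and registers $\mathbf w^1,\dots,\mathbf w^{J-1},\mathbf u^0,\mathbf u^1\in\mathbb R^k$. Register $\mathbf w^i$ has scale $\ell_i$, and $\mathbf u^0,\mathbf u^1$ have scale $R$. Define
\begin{gather*}
S_{s,i}=\|\zeta(\mathbf w^i/\ell_i)-\mathbf z^s\|^2\quad(1\le i<J),\qquad S_{s,J}=\|\zeta(\mathbf u^{s\bmod2}/R)-\mathbf z^s\|^2,\\
S_{s,0}=\|\mathbf v-\mathbf c^s\|^2,\qquad S_{0,J}=0,\qquad N_{s,i}=\chi(S_{s,i}).
\end{gather*}

\emph{Objective.} The local time $\tau_s=10(t/R-s+1)$ runs through $[0,10]$ in epoch $s$. Put $\beta_s=\sigma(\tau_s-2)$ and $b_s=\sigma(\tau_s-1)\sigma(4-\tau_s)$. Put $a_{s,j}=1-\sigma(k(\tau_{s+1}-7)-j+1)$ for $s<R$, and $a_{R,j}=1$. The \emph{gates} and their product are
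\[
\Lambda_s=1-\beta_s+\beta_s\,\chi\Big(\sum_{j=1}^ka_{s,j}\big(\zeta(u_j^{s\bmod2}/R)-z_j^s\big)^2\Big),\qquad Q=\prod_{s=1}^R\Lambda_s .
\]
Gate $s$ \emph{locks} while $\tau_s\in[2,3]$. For $s<R$, it is \emph{released} one bit at a time while $\tau_{s+1}\in[7,8]$. It equals $1$ before locking and after release. With $\bar t=\int_0^t(1-\sigma(a-R^2))\,da$, define
\begin{align}
U&=-\frac1{5000k}\sum_{s=1}^Rb_sN_{s-1,J}\sum_{i=1}^J\ell_iN_{s,i-1}(16k-S_{s,i}),\label{eq:U}\\
f(\bxi)&=t-2(R+\bar t)\,Q+U+\sum\hub\big((|w|-\ell)_+\big).\label{eq:f}
\end{align}
The last sum runs over all register coordinates $w$, with $\ell$ the scale of the register.

\emph{Constraints.} Let $\mathbf e_1,\dots,\mathbf e_\kappa$ be the standard basis of $\mathbb R^\kappa$ and let $\mathbf e_0=-\sum_{j\ge1}\mathbf e_j$. Index the constraints by pairs $(\gamma,j)$ with $0\le j\le\kappa$. Any left over after $\Gamma$ full groups form a partial group $\Gamma+1$. Define the nonnegative offsets
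\begin{equation}
O_{\gamma,j}(\bxi)=K\sum_{s:\,\gamma^s=\gamma}(2r-\mathbf e_j^T\mathbf c^s)\,\sigma(\tau_s)\sigma(6-\tau_s)\,\chi(S_{s-1,J}/2).\label{eq:O}
\end{equation}
With one more variable $\nu\in\mathbb R$, the underlying problem is
\[
\min_{\bxi,\nu}\ f(\bxi)+LR\nu/4\qquad\text{s.t.}\quad K\mathbf e_j^T\mathbf v+O_{\gamma,j}(\bxi)-LR\nu/4\le0\quad\text{for all }(\gamma,j).
\]
Appendix C rescales it and writes it in the form \eqref{eq:model}, storing the secret only in the correlations between two clients' features.

\begin{Thm}[Lower Bound]\label{thm:low}
We have $\mathsf C(\eps,M,H)=\widetilde\Omega(MH\eps^{-5+8/(M+1)})$. This holds with two clients, $\widetilde O(\eps^{-4})$ samples, $\eps^{-O(1)}$ features, and $O(\log\frac1\eps\log\log\frac1\eps)$ parameters. It holds even if the output only has to be within distance $1/4$ of an $\eps$-KKT point. Moreover, every successful protocol has information cost $\widetilde\Omega(MH\eps^{-5+8/(M+1)})$ under some distribution with independent samples.
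\end{Thm}
\begin{IEEEproof}See Appendix C.\end{IEEEproof}

\subsection{Security Analysis}
The privacy criterion of~\cite{CLY} asks whether many datasets are consistent with the messages. Theorem~\ref{thm:low} measures what the messages reveal. For $M\ge\log(1/\eps)$, the two clients together learn $\widetilde\Omega(MH/\eps)$ nats per sample about each other's features, although the model has only polylogarithmically many parameters. This statement is information-theoretic and assumes that both clients see the transcript. It does not exclude computational security, or private channels to a noncolluding server.

\section{Consequences and Comparisons}
Theorems~\ref{thm:up} and~\ref{thm:low} immediately give the following.

\begin{Cor}[Hierarchy in the Number of Constraints]
For fixed $M$ and $H$, every limit point of $\log\mathsf C(\eps,M,H)/\log(1/\eps)$ as $\eps\to0$ lies in
\[
\Big[\,5-\frac8{M+1},\ \ 5-\frac8{M+8}\,\Big].
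\]
In particular, $M+8$ constraints are polynomially more expensive than $M$ constraints. If $M\ge\log(1/\eps)$, then $\mathsf C(\eps,M,H)=\widetilde\Theta(MH\eps^{-5})$.
\end{Cor}

\begin{Rem}[Comparison with Unconstrained and Sample-based FL]
Without constraints, SPIDER~\cite{SPIDER} with rounded embeddings costs $\widetilde O(H\eps^{-3})$ bits. Four constraints already force $\widetilde\Omega(H\eps^{-3.4})$ bits. If the data are split by samples and $\om\in\mathbb R^d$, the clients can send their full local averages. By Lemma~\ref{lem:step} in Appendix A, $O(\eps^{-2})$ steps then suffice, at a cost of $\widetilde O(Md\eps^{-2})$ bits. On the instances of Theorem~\ref{thm:low}, this is $\widetilde O(M\eps^{-2})$.
\end{Rem}

\begin{Rem}[Comparison with Centralized Optimization]
The same two bounds, without the factor $H$, hold for the number of evaluations of $(f_m,\nabla f_m)(\om;\mathbf x_n)$. The upper bound is Theorem~\ref{thm:up}. For the lower bound, take $H=3$. By Lemma~\ref{lem:dict} in Appendix C, an evaluation on the hard instance depends on only $k^{O(1)}$ feature bits. The clients can write those bits on the board and so simulate any centralized algorithm exactly.
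\end{Rem}

\section{Conclusions}
We determined the communication exponent of constrained feature-based FL up to $O(M^{-2})$, and the complexity up to logarithmic factors when $M\ge\log(1/\eps)$. In the latter regime, no amount of local work improves polynomially on variance-reduced SSCA. For fixed $M$, guessing the constraint values does improve on it. The exact exponent for each fixed $M$ remains open. The hard embeddings are linear in the random features but nonlinear in the parameters, so special architectures may admit cheaper protocols.

\section*{Appendix A: Proof of Theorem~\ref{thm:up}}
For a shift $\mathbf u=(0,u_1,\dots,u_M)$, let $\Phi^{\mathbf u}=\max_m(G_m+u_m)$.

\begin{Lem}[One Step]\label{lem:step}
Suppose $|\tilde V_m-V_m(\om)-u_m|\le\delta/5$ and $\|\tilde{\mathbf p}_m-\nabla G_m(\om)\|\le\eta/100$ for all $m$.
i) If $\|\mathbf d^\star\|\ge\eta$, the step decreases $\Phi^{\mathbf u}$ by at least $\delta/2$.
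ii) If $\|\mathbf d^\star\|<\eta$ and $\|\mathbf u\|_\infty\le\delta$, the candidate is an $\eps$-KKT point.
\end{Lem}
\begin{IEEEproof}
For $\|\mathbf d\|\le\eta$, smoothness gives
\begin{equation}
\big|\tilde V_m+\tilde{\mathbf p}_m^T\mathbf d-\big(G_m(\om+\mathbf d)+u_m-G_0(\om)\big)\big|\le0.21\delta+\|\mathbf d\|^2/2.\label{eq:taylor}
\end{equation}
i) The function $\bar G$ is $2$-strongly convex and decreases along the segment from $\mathbf 0$ to $\mathbf d^\star$. Hence $\bar G(\mathbf d)\le\bar G(\mathbf 0)-\delta$. Now apply \eqref{eq:taylor} at $\mathbf 0$ and at $\mathbf d$.

ii) By optimality, $\sum_m\pi_m\tilde{\mathbf p}_m=-2\mathbf d^\star$ for a probability vector $\pi$ supported on the indices attaining the maximum in $\bar G(\mathbf d^\star)$. At the candidate, $\|\sum_m\pi_m\nabla G_m\|\le4\eta$. This is the first condition in \eqref{eq:kkt} with $\lambda_m=8\pi_m$.

By \eqref{eq:taylor} and $\|\mathbf u\|_\infty\le\delta$, every $m$ in the support of $\pi$ has $G_m\ge\max_lG_l-4\delta$ at the candidate. Suppose $\max_{l\ge1}F_l>4.5\delta$ there. Then $\pi$ is supported on violated constraints, and Assumption~\ref{as:cq} gives $\|\nabla F_0+\sum\lambda_m\nabla F_m\|\ge2-1>\eps$, a contradiction. Thus $\max_{l\ge1}F_l\le4.5\delta$, and $|F_m|\le4.5\delta$ whenever $\lambda_m>0$. Since $\sum\lambda_m\le8$ and $36\delta\le\eps^2$, the other two conditions follow.
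\end{IEEEproof}

\emph{Accuracy.} We use Pinelis's inequality~\cite{Pinelis}: a martingale in a Hilbert space that starts at zero and has increments of norm at most $c_j$ ever reaches norm $a$ with probability at most $2\exp(-a^2/(2\sum c_j^2))$. Consider up to $T$ fresh batches of size $B'$ whose centered summands have norm $O(c)$. Their accumulated error is then $O(c\sqrt{T\log(1/\eps)/B'})$, except with probability an arbitrarily high power of $\eps$. The algorithm forms $\eps^{-O(1)}$ estimates, because $r^M\le\eta^{-4}$. For large $C$, the following hold simultaneously with probability at least $2/3$.
\begin{enumerate}
\item[(a)] Always $|\hat V_m-V_m(\om)|\le r\delta/2$ and $\|\hat{\mathbf p}_m-\nabla G_m(\om)\|\le\eta/(200q)$. Indeed, taking $(T,c,B')=(1,1,B_0)$ and $(r^2P,q\eta,B_1)$ shows that both errors are $O(r\delta/\sqrt C)$, and $r^2\eta\le1$.
\item[(b)] Within a block, $\hat V_m-V_m(\om)$ stays within $\delta/20$ of its initial value. Take $(P,q\eta,B_1)$.
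\item[(c)] Within a trial, the gradient errors are at most $\eta/(100q)$, and the sampled remainders in \eqref{eq:tv} have accumulated error at most $\delta/20$. Take $(q,\eta,B_2)$ and $(q,\delta,B_2)$.
\item[(d)] $\|\check V-V(\om^\circ)\|_\infty\le\delta/2$.
\end{enumerate}

\emph{Correctness.} In a block, associate with the guess $\mathbf s$ the fixed shift $\mathbf u=\hat V^\circ+\mathbf s-V(\om^\circ)$. By (a), $\|\mathbf u\|_\infty\le r\delta$. By (b) and (c), throughout every trial with this guess,
\[
|\tilde V_m-V_m-u_m|\le\frac\delta{20}+\frac\delta{20}+q\cdot\frac{2\eta}{100q}\cdot\eta<\frac\delta5 .
\]
So Lemma~\ref{lem:step} applies. Each move decreases $\Psi/9$ by at least $q\delta/2-2r\delta=r\delta$. Hence the algorithm does not abort, and some block closes all its guesses. The grid $\mathcal S$ covers $[-r\delta/2,r\delta/2]^M$ within $\delta/2$ in each coordinate. By (a) and (d), the selected guess therefore has $\|\mathbf u\|_\infty\le\delta$, and its candidate is an $\eps$-KKT point.

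\emph{Samples.} There are $O(1/(r\eta^2))$ moves, $O(r^2/\eta)$ blocks, and $O(1/\eta)$ resets. The moves, the resets, and the final measurement use $\widetilde O(\eta^{-5}r^{-2})$ samples. Each block has at most $r^M$ trials that return a candidate, and each trial uses $\widetilde O(r^4)$ samples. Thus all trials use $\widetilde O(r^{M+6}/\eta+r^3/\eta^2)$ samples. This is also $\widetilde O(\eta^{-5}r^{-2})$, since $r^{M+8}\le\eta^{-4}$ and $r^3\eta\le1$. Finally, $r\ge\frac12\eta^{-4/(M+8)}$.

\emph{Bits.} One sample requires $O(MH)$ numbers. To solve Problem~\ref{prob:cvx}, the server sums the clients' partial Gram matrices into $\mathbf G=(\tilde{\mathbf p}_l^T\tilde{\mathbf p}_m)$ and announces $\mathbf G$ and $\tilde V$. All nodes maximize $\pi^T\tilde V-\pi^T\mathbf G\pi/4$ over the simplex and set $\mathbf d^\star=-\frac12\sum\pi_m\tilde{\mathbf p}_m$. This takes $O(M^2)$ numbers per step. If $r\ge2$, then $M=O(\log(1/\eps))$. If $r=1$, there are $O(\eps^{-2})$ steps and $M\le\eps^{-3}$. In both cases the total is within the stated bound.

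All iterates and all transmitted numbers have magnitude $\eps^{-O(1)}$. Round the latter to within $\eps^{C'}$, which takes $O(\log(1/\eps))$ bits each. By Assumption~\ref{as:loss}.3, the accumulated rounding errors are negligible in (a)--(d) when $C'$ is large. If $\mathbf G$ is replaced by a symmetric rounding $\mathbf G+\mathbf E$, the first-order conditions show that the resulting $\mathbf d^\star$ solves Problem~\ref{prob:cvx} exactly with $\tilde V-\mathbf E\pi/2$ in place of $\tilde V$. This perturbation, and the error in the computed length of $\mathbf d^\star$, fit within the slack of Lemma~\ref{lem:step}.\hfill$\blacksquare$

\section*{Appendix B: Proof of Theorem~\ref{thm:com}}
Let $\mathcal G$ be the standard Gaussian measure. We use the following consequence of the theorems of Brenier~\cite{Brenier} and Talagrand~\cite{Talagrand}. If $\KL(\mu\|\mathcal G)<\infty$ and $G\sim\mathcal G$, there is a map $u$ with
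\begin{equation}
G+u(G)\sim\mu,\qquad \E\|u(G)\|^2\le2\KL(\mu\|\mathcal G).\label{eq:tal}
\end{equation}

\emph{Reduction to independent inputs.} Write $X_j=\sqrt{\rho_j}Z_j+\sqrt{1-\rho_j}X'_j$ and $Y_j=\sqrt{\rho_j}Z_j+\sqrt{1-\rho_j}Y'_j$, where $Z\sim\mathcal G$ is independent of $(X',Y')$. Let $\mathcal G_\tau$ be the law of independent standard Gaussian pairs with correlations $\tau_j$. The choice $(X',Y')\sim\mathcal G_0$ gives correlations $\rho$. The choice $\tau_j=(\rho'_j-\rho_j)/(1-\rho_j)$ gives $\rho'$. Note that $|\tau_j|\le1/3$ and
\[
\Delta\triangleq\max_j\E\tau_j^2\le\tfrac{16}9\max_j\E(\rho'_j-\rho_j)^2 .
\]
Under $\mathcal G_0$, independence of $X'$ and $Y'$ gives
\begin{equation}
\mathsf I(\Pi;X',Y'\mid Z,W)\le\mathsf I(\Pi;X'\mid Y',Z,W)+\mathsf I(\Pi;Y'\mid X',Z,W)\le\IC(\rho).\label{eq:ic}
\end{equation}
For the last step, the first summand equals $\mathsf H(\Pi\mid Y',Z,W)-\mathsf H(\Pi\mid A,B,W)$, and $B$ is a function of $(Y',Z)$. The second summand is symmetric.

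Revealing $Z$ can only increase the divergence. So fix $(Z,W)$, and let $p_\tau$ be the conditional law of $\Pi$. By \eqref{eq:ic}, it suffices to prove
\begin{equation}
\E_\tau\KL(p_0\|p_\tau)\le\tfrac94\,\Delta\,\mathsf I(\Pi;X',Y'),\label{eq:goal}
\end{equation}
where the information is computed under $\mathcal G_0$.

\emph{One transcript.} The probability of a transcript $\pi$ given the inputs is a function of $X'$ times a function of $Y'$. Under $\mathcal G_0$, the posterior given $\pi$ is therefore a product $\mu\otimes\mu'$ of measures with bounded densities relative to $\mathcal G$. With $\mathcal L=d\mathcal G_\tau/d\mathcal G_0$, we have $p_\tau(\pi)/p_0(\pi)=\E_{\mu\otimes\mu'}\mathcal L$ and
\[
\log\mathcal L(x,y)=\text{const}+\sum_j\frac{\tau_jx_jy_j-\tau_j^2(x_j^2+y_j^2)/2}{1-\tau_j^2}.
\]
Choose maps $u,w$ for $\mu,\mu'$ as in \eqref{eq:tal}. They do not depend on $\tau$. Let $(G,G')\sim\mathcal G_\tau$, and let $\mathcal Q$ be the law of $(G+u(G),G'+w(G'))$. Data processing gives $\KL(\mathcal Q\|\mu\otimes\mu')\le\KL(\mathcal G_\tau\|\mathcal G_0)=\E\log\mathcal L(G,G')$. The Gibbs variational inequality then yields
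\[
\log\frac{p_\tau(\pi)}{p_0(\pi)}\ge\E_{\mathcal Q}\log\mathcal L-\KL(\mathcal Q\|\mu\otimes\mu')\ge\E\big[\log\mathcal L(G+u,G'+w)-\log\mathcal L(G,G')\big].
\]
Since $\E[G_jw_j]=\tau_j\E[G'_jw_j]$ and $\E[G'_ju_j]=\tau_j\E[G_ju_j]$, all terms linear in $u$ or $w$ cancel. We obtain
\begin{equation}
\log\frac{p_0(\pi)}{p_\tau(\pi)}\le\sum_j\frac{\tau_j^2(\E u_j^2+\E w_j^2)/2-\tau_j\E[u_j(G)w_j(G')]}{1-\tau_j^2}.\label{eq:rect}
\end{equation}

\emph{Averaging.} In the orthonormal Hermite basis, $\E[u_j(G)w_j(G')]=\sum_a\tau^a\hat u_j(a)\hat w_j(a)$, where $a$ runs over multi-indices. The term $a=0$ equals $\E[X'_j\mid\pi]\,\E[Y'_j\mid\pi]=\E[X'_jY'_j\mid\pi]$ under $\mathcal G_0$. It averages to zero over $\pi\sim p_0$.

For $a\ne0$, choose $l$ with $a_l>0$. Then $\E_\tau|\tau_j\tau^a|\le\E_\tau|\tau_j\tau_l|\le\Delta$. Also, $\sum_a|\hat u_j(a)\hat w_j(a)|\le(\E u_j^2+\E w_j^2)/2$. Averaging \eqref{eq:rect} and using \eqref{eq:tal}, we get
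\[
\E_\tau\KL(p_0\|p_\tau)\le\tfrac98\Delta\,\E_\pi\big[\E\|u\|^2+\E\|w\|^2\big]\le\tfrac94\Delta\,\E_\pi\big[\KL(\mu\|\mathcal G)+\KL(\mu'\|\mathcal G)\big].
\]
The last expectation equals $\mathsf I(\Pi;X',Y')$, which proves \eqref{eq:goal}.\hfill$\blacksquare$

\section*{Appendix C: Proof of Theorem~\ref{thm:low}}
We use the notation of Section~\ref{sec:inst}. The relation $a\lesssim b$ means $a\le k^Cb$ for an absolute constant $C$ that does not depend on the choice of $L$. Put $\vartheta=10^{-5}k^{-2}$.

\subsection*{1) The Objective}
\begin{Lem}[No Early Stationary Points]\label{lem:land}
Suppose that at $\bxi$ all partial derivatives of $f$ in the clock and the registers have magnitude at most $\vartheta$. Suppose also that $N_{s,0}=1$ whenever $b_sN_{s-1,J}>0$. Then $S_{R,J}<1/4$.
\end{Lem}
\begin{IEEEproof}
At any time, a register is compared with at most one password $\mathbf z$. Let $w$ be its $j$-th coordinate, let $\ell$ be its scale, and put $d_j=\zeta(w/\ell)-z_j$. Every term of $\partial f/\partial w$ obtained by the product rule is zero or has the sign of $d_j$. Hence each term separately has magnitude at most $\vartheta$. The Huber term gives $|w|<\ell+1\le2\ell$. So $\zeta$ acts as the identity, and $|d_j|\le3$.

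Let $W_s=2(R+\bar t)\prod_{s'\ne s}\Lambda_{s'}$, and evaluate $\chi'$ at the argument appearing in $\Lambda_s$. The gate term gives $2W_s\beta_s|\chi'|a_{s,j}|d_j|/R\le\vartheta$. Multiply by $|d_j|$ and sum over $j$. The argument is at least $1/8$ wherever $\chi'\ne0$, so
\begin{equation}
W_s\beta_s|\chi'|\le12k\vartheta R.\label{eq:wall}
\end{equation}
The derivative in the clock is
\begin{equation}
\partial_tf=1-2\bar t\,'Q-\sum_sW_s\,\partial_t\Lambda_s+\partial_tU.\label{eq:clock}
\end{equation}
Since $|b_s'|\le15/R$ and $\sum\ell_i\le2R$, we have $|\partial_tU|\le0.1$. At most one gate varies with $t$. If it is locking, its contribution to \eqref{eq:clock} is nonnegative. If it is being released, the argument of $\chi$ changes at rate at most $135k/R$. By \eqref{eq:wall}, its contribution then has magnitude at most $1620k^2\vartheta\le0.1$. Thus $Q\le1/4$ would imply $\partial_tf\ge0.3$. We conclude that $Q>1/4$.

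Suppose gate $s$ is locking. Then $b_s=1$ and $N_{s-1,J}>1/4$, so $N_{s,0}=1$ by hypothesis. If $N_{s,i-1}=1$, the $i$-th summand in \eqref{eq:U} gives $|d_j|\le10^4k\vartheta=0.1/k$ in the register of scale $\ell_i$. Hence $N_{s,i}=1$. By induction $N_{s,J}=1$, so $\Lambda_s=1$ and $\partial_t\Lambda_s=0$.

Every gate with $\Lambda_s<1$ therefore has $\beta_s=1$ and $W_s\ge R/(2\Lambda_s)$. Combining \eqref{eq:wall} with $|\chi'|\ge8\Lambda_s(1-\Lambda_s)$ gives $1-\Lambda_s\le3k\vartheta$. There are at most two such gates, so $Q\ge0.99$. If $t\le R^2$, then $\bar t\,'=1$, and \eqref{eq:clock} gives $\partial_tf\le-0.7$, a contradiction. Hence $t>R^2$, where $Q=N_{R,J}$. As $Q>0$, the claim follows.
\end{IEEEproof}

We next expand $f$ and the offsets in a public dictionary. A \emph{key} prescribes the values of some entries of the secret. Any reference to $\mathbf z^0$ is void.

\begin{Lem}[Dictionary]\label{lem:dict}
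There are a function $f_{\rm pub}$, disjoint index sets $\mathcal A_i$ of level $i$ for $0\le i\le J$ and $\mathcal A_{\gamma,j}$ of level $J$, and functions $\varphi_\alpha$, all independent of the secret, such that
\[
f=f_{\rm pub}+\sum_{i=0}^J\sum_{\alpha\in\mathcal A_i}\theta_\alpha\varphi_\alpha,\qquad O_{\gamma,j}=\sum_{\alpha\in\mathcal A_{\gamma,j}}\theta_\alpha\varphi_\alpha .
\]
There are $2^{O(k)}$ indices, and the following hold.
\begin{enumerate}
\item We have $-f_{\rm pub}\lesssim R^2$, $|f_{\rm pub}(\mathbf 0)|\lesssim R^2$, $\|\nabla f_{\rm pub}\|\lesssim R$, and $\operatorname{Lip}(\nabla f_{\rm pub})\lesssim1$. At level $i$, we have $|\varphi_\alpha|\lesssim\ell_i^2$, $\|\nabla\varphi_\alpha\|\lesssim\ell_i$, and $\operatorname{Lip}(\nabla\varphi_\alpha)\lesssim1$.
\item Within an index set of level $i$, any sup-norm ball of radius $\ell_i/10$ meets $\lesssim1$ supports.
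\item Each $\alpha$ has a key, and for some epoch $s$ it is of one of three kinds.
\begin{itemize}
\item[(a)] The key fixes $\mathbf z^s$ and possibly bits of $\mathbf z^{s-1}$. The coefficient $\theta_\alpha$ is the indicator that the secret matches the key.
\item[(b)] The key fixes $\mathbf z^{s-1}$, $\mathbf c^s$, and one bit of $\mathbf z^s$. Again $\theta_\alpha$ is the indicator of a match.
\item[(c)] The key fixes $\mathbf z^{s-1}$ and $\gamma^s$. The coefficient is the indicator of a match times a function of $\mathbf c^s$ with values in $[0,2Kr(k+1)/R^2]\subseteq[0,1]$.
\end{itemize}
\end{enumerate}
\end{Lem}
\begin{IEEEproof}
We split the functions into pieces that depend on few entries of the secret. For each piece, we introduce one index for every possible value of those entries.

For $i\ge2$, the summand $(s,i)$ of \eqref{eq:U} is a piece of level $i-1$ with key $(\mathbf z^{s-1},\mathbf z^s)$. Split the summand $(s,1)$ into $k$ pieces of level $0$ and kind (b), using $16k-S_{s,1}=\sum_j(16-d_j^2)$. In both cases the amplitude is $O(\ell_i)=O(\ell_{i-1}^2)$, and all factors vary on scales at least $\ell_{i-1}$.

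Multiply $-2(R+\bar t)Q$ by a smooth partition of unity in $t$ with bounded overlap. Use supports of length at most $R/(10k)$ and $j$-th derivatives $O((k/R)^j)$. Allow two unbounded end cells, on which $Q=1$ and $Q=N_{R,J}$, respectively. On a cell meeting the locking interval of gate $s$, split further according to $Q=(1-\beta_s)N_{s-1,J}+\beta_sN_{s-1,J}N_{s,J}$. On a cell meeting the release interval of gate $s-1$, the key consists of $\mathbf z^s$ and the bits of $\mathbf z^{s-1}$ whose weights $a_{s-1,j}$ do not vanish identically there. All but at most two of these weights equal $1$ throughout the cell. On every other cell, $Q$ is a product of at most two factors $N_{s,J}$. These pieces have level $J$ and kind (a). Pieces with an empty key join $t$ and the Huber sum in $f_{\rm pub}$.

For the offsets, take $\varphi_\alpha=R^2\sigma(\tau_s)\sigma(6-\tau_s)\chi(S_{s-1,J}/2)$, with $\mathbf z^{s-1}$ replaced by its value in the key. Then \eqref{eq:O} gives kind (c).

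Property 1 follows from the product and chain rules. For property 2, a ball meets the time supports of $O(k)$ pieces of one index set. On the support of a piece, a password bit of weight $1$ forces the matching register coordinate to have its sign and to have magnitude at least $0.29$ times the register's scale. Wells with different dial settings are at sup-norm distance at least $1$. Hence the ball determines all but at most two bits of the key. The number of indices is $2^{O(k)}$ because $R$, $M$, and $r^\kappa$ are all $2^{O(k)}$.
\end{IEEEproof}

\subsection*{2) The Dataset}
For $\alpha$ of level $i$, convolve the indicator of the $(2\ell_i/30)$-neighborhood of $\operatorname{supp}\varphi_\alpha$ with a product mollifier of radius $\ell_i/30$. All neighborhoods are in the sup norm. The result $\psi_\alpha$ equals $1$ within distance $\ell_i/30$ of the support and vanishes beyond distance $\ell_i/10$. Its first and second derivatives are $\lesssim\ell_i^{-1}$ and $\lesssim\ell_i^{-2}$.

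Client 1 has parameters $(\bxi,\nu)$, and client 2 has parameters $\bxi'\in\mathbb R^D$. Any other clients are idle. For each type $(i,l)\in\{0,\dots,J\}\times\{1,\dots,D\}$, create $\lceil k^2\eps^{-4}\rceil$ samples. Let $H'=H-2$. In each sample, both clients hold the type, client 1 holds signs $A_{\alpha,h}$, and client 2 holds signs $B_{\alpha,h}$, for all $\alpha$ and $h\le H'$. These are the signs of independent Gaussian pairs with correlation
\[
\rho_\alpha=\sin\frac{\pi\theta_\alpha}{16\sqrt{H'}}\le\frac{\theta_\alpha}{4\sqrt{H'}},\qquad\text{so that}\quad\E[A_{\alpha,h}B_{\alpha,h}]=\frac{\theta_\alpha}{8\sqrt{H'}} .
\]
For an index set $\mathcal A$, put
\[
T_{\mathcal A}=\frac8{\sqrt{H'}}\sum_{h=1}^{H'}\Big(\sum_{\alpha\in\mathcal A}A_{\alpha,h}\varphi_\alpha(\bxi)\Big)\Big(\sum_{\alpha\in\mathcal A}B_{\alpha,h}\psi_\alpha(\bxi')\Big)=\sum_{\alpha,\alpha'\in\mathcal A}C_{\alpha\alpha'}\varphi_\alpha(\bxi)\psi_{\alpha'}(\bxi').
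\]
Here $\E C_{\alpha\alpha'}=\theta_\alpha\mathbf 1\{\alpha=\alpha'\}$. The unscaled losses of a sample of type $(i,l)$ are
\begin{align*}
\text{objective:}\quad&f_{\rm pub}(\bxi)+LR\nu/4+DKR^2\hub\big((\xi_l-\xi'_l)/R\big)+(J+1)T_{\mathcal A_i},\\
\text{constraint }(\gamma,j):\quad&K\mathbf e_j^T\mathbf v-LR\nu/4+T_{\mathcal A_{\gamma,j}}.
\end{align*}
Define $f_m(\om;\mathbf x_n)$ by evaluating these at $(\bxi,\nu,\bxi')=R\om$ and dividing by $LR^2$.

These losses have the form \eqref{eq:model}. One embedding coordinate carries the terms that involve client 1 alone. A second carries $\xi_l/R$ or $\xi'_l/R$. The remaining $H'$ coordinates carry the factors of $T_{\mathcal A}$, with all prefactors assigned to client 1. Each $g_m$ is the sum of a linear term, an inner product, and possibly a Huber term.

Call the dataset \emph{good} if every $C_{\alpha\alpha'}$ is within $k$ of its mean in every sample, and its average over each type is within $\eps^2$ of its mean. By Hoeffding's inequality, each condition fails with probability at most $2e^{-k^2/128}$. There are $2^{O(k)}$ conditions, so the dataset is good with probability at least $0.99$.

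A good dataset satisfies both assumptions when $L$ is large. By Lemma~\ref{lem:dict}, we have $|T_{\mathcal A}|\lesssim R^2$. Apart from their $\nu$ terms, the unscaled losses have gradients of norm $\lesssim R$ with Lipschitz constant $\lesssim1$. The embeddings have Lipschitz constants and norms at the origin $\lesssim R\sqrt H$. These bounds give Assumption~\ref{as:loss}. Every $F_m$ with $m\ge1$ has derivative $-1/4$ in the coordinate $\nu/R$, which gives Assumption~\ref{as:cq}.1. Finally, $\Psi\ge F_0+\max_{m\ge1}F_m$. In this sum the $\nu$ terms cancel, and $\max_j\mathbf e_j^T\mathbf v\ge0$. Thus $\Psi(\mathbf 0)-\inf\Psi\lesssim1/L$.

\begin{Lem}[KKT Points Reveal the Last Password]\label{lem:kkt}
On a good dataset, every $\eps$-KKT point satisfies $\|\mathbf u^{R\bmod2}/R-\mathbf z^R\|<1/2$.
\end{Lem}
\begin{IEEEproof}
The derivative in $\nu$ gives $\sum_m\lambda_m\in[1/2,2]$. Let $\Phi_m$ be the expectation of the average unscaled loss. In particular,
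\[
\Phi_0=f_{\rm pub}(\bxi)+\frac{LR\nu}4+KR^2\sum_{l=1}^D\hub\Big(\frac{\xi_l-\xi'_l}R\Big)+\sum_{i=0}^J\sum_{\alpha\in\mathcal A_i}\theta_\alpha\varphi_\alpha(\bxi)\psi_\alpha(\bxi').
\]
The empirical averages differ from the $\Phi_m$ by $\lesssim R^2\eps^2\le L^{-4}$, both in value and in gradient. After unscaling, the tolerances in \eqref{eq:kkt} are $\eps LR\le1/L$ and $\eps^2LR^2\le1/L$. Hence the $\Phi_m$ satisfy all three conditions with tolerance $5/L$. By kind (c) and \eqref{eq:par}, the offset terms of the constraints have gradients $\lesssim Kr/R\le2KR^{-1/5}$. This is below $\vartheta/100$ for small $\eps$.

We first show that the two clients agree. Let $a=\|\bxi-\bxi'\|_\infty$ and suppose $a\ge\ell_0/30$. Let $i$ be the largest level with $a\ge\ell_i/30$. At higher levels, $\psi_\alpha=1$ near $\bxi'$ whenever $\bxi\in\operatorname{supp}\varphi_\alpha$, so these levels do not contribute to $\nabla_{\bxi'}\Phi_0$. The other levels contribute $\lesssim\ell_i$, independently of $K$. The Huber term has a partial derivative of magnitude $K\min\{a,R\}\ge K\ell_i/30$. For large $K$, this contradicts stationarity in $\bxi'$.

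Thus $a<1/30$, and $\psi_\alpha=1$ near $\bxi'$ for every $\alpha$ with $\bxi\in\operatorname{supp}\varphi_\alpha$. It follows that $\Phi_{\gamma,j}=K\mathbf e_j^T\mathbf v+O_{\gamma,j}(\bxi)-LR\nu/4$ and $\nabla_{\bxi}\Phi_0+\nabla_{\bxi'}\Phi_0=\nabla f(\bxi)$. Adding the stationarity conditions in $\bxi$ and $\bxi'$ gives the first hypothesis of Lemma~\ref{lem:land}. With $\bar\lambda_j=\sum_\gamma\lambda_{\gamma,j}$, it also gives
\[
\Big\|\nabla_{\mathbf v}f+K\sum_{j=0}^\kappa\bar\lambda_j\mathbf e_j\Big\|\le1 .
\]
Only level $0$ depends on $\mathbf v$, so $\|\nabla_{\mathbf v}f\|\lesssim1$, independently of $K$. For large $K$, we get $|\bar\lambda_j-\bar\lambda_0|\le1/(8(\kappa+1))$. Hence every $\bar\lambda_j\ge1/(4(\kappa+1))$. Feasibility and complementarity now show that $y_j\triangleq\max_\gamma\Phi_{\gamma,j}$ satisfies $|y_j|\le20(\kappa+1)/L$ for all $j$.

Suppose $b_sN_{s-1,J}>0$. Then all cutoffs in the $s$-th term of \eqref{eq:O} equal $1$, and the other terms vanish. So
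\[
y_j=K\mathbf e_j^T(\mathbf v-\mathbf c^s)+2Kr-LR\nu/4 .
\]
Subtract the average over $j$ and use $\sum_{j=0}^\kappa\mathbf e_j=\mathbf 0$. This gives $\|\mathbf v-\mathbf c^s\|_\infty\le40(\kappa+1)/(KL)$, so $N_{s,0}=1$. Lemma~\ref{lem:land} yields $S_{R,J}<1/4$. Since $\zeta$ is monotone and is the identity on $[-2,2]$, this is the claim.
\end{IEEEproof}

\subsection*{3) The Hybrid Argument}
Take a protocol whose output is within distance $1/4$ of an $\eps$-KKT point with probability at least $2/3$. Extend it arbitrarily, with the same bound on its length, to datasets that violate the assumptions. Client 1 can simulate all nodes that have no data. Let client 1 also append the $k$ signs of its output register $\mathbf u^{R\bmod2}$. This adds $O(k)$ to the information cost. By Lemma~\ref{lem:kkt}, for every secret the appended string equals $\mathbf z^R$ with probability at least $0.66$.

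Draw a secret uniformly and, independently, a uniform epoch $s_*$. Obtain a second secret by resampling all entries of the epochs $s\ge s_*$. The pair is exchangeable. Let $\rho$ and $\tilde\rho$ be the corresponding correlation vectors, and let $\rho'$ be their coordinatewise maximum. The vector $\rho'$ need not describe a valid instance.

The two last passwords coincide with probability $2^{-k}$. When they differ, the appended string under $\mathsf P_{\rho'}$ can match at most one of them. By exchangeability,
\[
1.32\le1+2^{-k}+2\,\E\,\mathsf{TV}(\mathsf P_\rho,\mathsf P_{\rho'}).
\]
Pinsker's and Jensen's inequalities give $\E\,\KL(\mathsf P_\rho\|\mathsf P_{\rho'})\ge0.04$.

Now fix the first secret and an index $\alpha$, and let $s$ be the epoch in property 3 of Lemma~\ref{lem:dict}. We have $0\le\rho'_\alpha-\rho_\alpha\le\tilde\rho_\alpha$. The difference vanishes unless $s_*\le s$ and the second secret matches the key.
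\begin{itemize}
\item For kind (a), this requires a fresh password to take a prescribed value, which has probability at most $2^{-k}$.
\item For kinds (b) and (c), the same is true when $s_*<s$.
\item The remaining case $s_*=s$ has probability $1/R$. Given it, a match has probability at most $r^{-\kappa}$ for kind (b), and at most $1/\Gamma$ for kind (c).
\end{itemize}
Using the sizes of the coefficients and \eqref{eq:par}, we obtain
\[
\max_\alpha\E(\rho'_\alpha-\rho_\alpha)^2\le\frac1{16H'}\Big[2^{-k}+\frac{r^{-\kappa}}R+\frac1{\Gamma R}\Big(\frac{2Kr(k+1)}{R^2}\Big)^2\Big]\lesssim\frac{r^2}{H\Gamma R^5}.
\]
Apply Theorem~\ref{thm:com} for each first secret and average. For some secret,
\[
\IC(\rho)\ge k^{-O(1)}\,\frac{H\Gamma R^5}{r^2}\ge k^{-O(1)}\,MH\,\eps^{-5+8/(M+1)} .
\]
Subtracting $O(k)$ for the appended signs proves the information bound, and hence the bound on bits. The construction has $2D+1=O(k\log k)$ parameters, $\widetilde O(\eps^{-4})$ independent samples, and $2^{O(k)}=\eps^{-O(1)}$ features.\hfill$\blacksquare$

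\end{document}
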